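# What Factorized Training Learns in the Generalized Robust Bayesian Committee Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation models for Gaussian process (GP) regression fit shared hyperparameters by multiplying the marginal likelihoods of their experts. In the generalized robust Bayesian committee machine (GRBCM), one factor comes from a random communication subset and the others come from local subsets. We ask which factors decide the hyperparameters. We answer this for the squared exponential kernel in dimension $d$, with $n$ observations in $M\asymp n^\gamma$ cubic cells, $0\le\gamma<1$. The local experts turn out to fit a Gaussian distribution to finitely many derivatives of the target function $\eta$. Over a wide range of $\gamma$, the $j$th squared length-scale converges to $\int\eta^2/\int(\partial_j\eta)^2$. When $\eta$ is drawn from the model, the GRBCM length-scales are consistent exactly when $\gamma=0$ or $\gamma\ge 2d/(d+4)$. Adding experts therefore first destroys consistency and then, for $d\le3$, restores it. The recovery is due entirely to the communication subset.

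## 1. Introduction

The hyperparameters of a GP are usually chosen by maximizing the marginal likelihood, and the fitted length-scales are often read as measures of input relevance (Rasmussen & Williams, 2006). Each evaluation of this likelihood costs $\mathcal O(n^3)$.

Aggregation models (Tresp, 2000; Deisenroth & Ng, 2015) avoid this cost by splitting the data among experts and maximizing the product of their likelihoods. Liu et al. (2018) recommend local subsets. Their GRBCM adds one global communication subset, which is designed for prediction but also enters the training objective. Their consistency analysis takes the kernel parameters as given and assumes that the fitted noise variance converges. This leaves open what the training converges to, and whether one global factor among many local ones can matter.

For the *full* likelihood, Qaqish et al. (2026) recently proved consistency and minimax optimal rates for the amplitude, length-scale and noise variance of the squared exponential (SE) kernel on a fixed domain. Xu & Stein (2017) and Pramanick & Karvonen (2026) study this kernel with deterministic responses.

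For *composite* likelihoods, the closest results concern factors of bounded size. Bachoc et al. (2019) show that a pairwise marginal likelihood can estimate a variance inconsistently, and Bachoc & Lagnoux (2020) study conditioning on a fixed number of neighbours in one dimension. Szabó & van Zanten (2019) show that summed log-likelihoods can fail to adapt to smoothness when the data are split at random. Szabó et al. (2025) obtain adaptation with local subsets by giving each expert its own length-scale. None of these works identifies the limit of a shared length-scale fitted on growing local subsets.

This paper makes three contributions.

1. We find that limit for a fixed smooth target. It changes at the exponents $\gamma=d/(d+2k)$, $k\ge2$, and again at $\gamma=2d/(d+4)$.
2. We show that training on a disjoint partition is consistent only with subpolynomially many experts. Training on a random partition attains the optimal full-data rates for every $\gamma<1$.
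3. We determine when the communication subset overrules all the local experts and recovers the true length-scales.

## 2. Factorized training revisited

### 2.1. Training objective

We observe $y=\eta(x)+\varepsilon$ on $\Omega=[0,1]^d$, with independent noise $\varepsilon\sim\mathcal N(0,\tau_0)$. The SE kernel is

$$\kappa_\vartheta(x-x')=s\exp\Big(-\frac12\sum_{j=1}^d\lambda_j(x_j-x_j')^2\Big),\qquad \vartheta=(s,\lambda),$$

with amplitude $s$ and length-scales $l_j=\lambda_j^{-1/2}$. Let $\tau$ be the model's noise variance and put $\theta=(\vartheta,\tau)$. An expert with responses $\mathbf y$ and kernel matrix $\mathbf K_\vartheta$ has loss

$$\ell(\theta)=\log\det\mathbf C_\theta+\mathbf y^{\mathsf T}\mathbf C_\theta^{-1}\mathbf y,\qquad \mathbf C_\theta=\mathbf K_\vartheta+\tau\mathbf I .$$

Factorized training returns a global minimizer $\hat\theta$ of the sum of the experts' losses over a compact box $\Theta\subset(0,\infty)^{d+2}$ with nonempty interior. We assume that $\tau_0$ is interior to its interval. We write $[s^-,s^+]$ for the interval of $s$, and $\mathrm{clip}_j$ for projection onto the interval of $\lambda_j$.

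**Definition 1.** *A block of width $h$ consists of $m$ observations with inputs $\bar x+hu\in\Omega$, where the points $u$ are independent and uniform on $[-\frac12,\frac12]^d$. Inputs and noise are independent across blocks and independent of $\eta$.*

- *The random partition has $M$ blocks of width $1$.*
- *The disjoint partition has $M=h^{-d}$ blocks of width $h$ whose cells tile $\Omega$.*
- *The GRBCM partition is the disjoint partition together with one block of width $1$, the communication subset.*

*Throughout, $n=Mm\to\infty$ and $\log M/\log n\to\gamma\in[0,1)$.*

Equal cubic cells idealize the clusters used by Liu et al. (2018). Their theory allows any $\gamma\le\frac12$.

**Definition 2.** *A fixed $\eta$ is regular if, for some $A$, $\sup_\Omega|\partial^\alpha\eta|\le A^{|\alpha|+1}\sqrt{\alpha!}$ for all multi-indices $\alpha$. The model is well specified if $\eta\sim\mathcal{GP}(0,\kappa_{\vartheta_0})$ with $(\vartheta_0,\tau_0)$ interior to $\Theta$.*

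SE sample paths are almost surely regular (Appendix A). Finite sums of polynomials times sinusoids, including the toy function of Liu et al. (2018), are also regular. All limits of estimates below are in probability.

### 2.2. Derivative likelihood

On a small cell the kernel is nearly flat, so GP regression resembles polynomial regression (Driscoll & Fornberg, 2002; Barthelmé et al., 2023). The degree that one block can resolve is

$$r=r(m,h)=\max\{q\ge0:\ q!\le mh^{2q}\}.$$

For $k\ge1$ let $Jf(x)=(\partial^\alpha f(x)/\alpha!)_{|\alpha|\le k}$. Let $\Sigma_\vartheta$ be the covariance of $Jf(x)$ under $f\sim\mathcal{GP}(0,\kappa_\vartheta)$, and put $S=\int_\Omega J\eta\,(J\eta)^{\mathsf T}$.

Let $G_k$ be the Gram matrix of the monomials of degree at most $k$ on $[-\frac12,\frac12]^d$. For $w\in(0,\infty]$, define $N$ by $N_{\alpha\beta}=(G_k^{-1})_{\alpha\beta}/w$ if $|\alpha|=|\beta|=k$, and $N_{\alpha\beta}=0$ otherwise. Set

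$$\Psi_{k,w}(\vartheta)=\log\det(\Sigma_\vartheta+\tau_0N)+\operatorname{tr}\big\{(\Sigma_\vartheta+\tau_0N)^{-1}(S+\tau_0N)\big\}. \tag{1}$$

This is the loss obtained by treating the derivatives of $\eta$ at different locations as independent draws from the prior. For $w=\infty$, the expansion (5) below diagonalizes it. Up to a constant,

$$\Psi_{k,\infty}(\vartheta)=\sum_{|\alpha|\le k}\Big\{\log(s\lambda^\alpha)+\frac1{s\lambda^\alpha\alpha!}\int_\Omega\Big(\partial_v^\alpha\big[e^{\sum_j\lambda_jv_j^2/2}\eta(x+v)\big]_{v=0}\Big)^2dx\Big\}. \tag{2}$$

We also use the notation

$$s^*=\int_\Omega\eta^2,\quad \lambda_j^*=\frac1{s^*}\int_\Omega(\partial_j\eta)^2,\quad I_n=Mm^2h^4,\quad \gamma_k=\frac d{d+2k},\quad \gamma_c=\frac{2d}{d+4}.$$

For local blocks, $mh^{2k}=nM^{-1/\gamma_k}$ and $I_n=n^2M^{-2/\gamma_c}$.

### 2.3. Discussion of the two conventional partitions

We begin with the disjoint partition and a fixed target.

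**Proposition 1.** *Let $\eta$ be regular, let the partition be disjoint, and let $\gamma>0$. Then $\hat\tau\to\tau_0$, and the following hold.*

*(a) If $mh^{2k}\to w\in(0,\infty]$ and $mh^{2k+2}\to0$ for some $k\ge1$, then the distance from $\hat\vartheta$ to the set of minimizers of $\Psi_{k,w}$ over the box tends to zero.*

*(b) If $mh^2\to0$ and $s^-<s^*<s^+$, then $\hat s\to s^*$ and*

$$\hat\lambda_j=\mathrm{clip}_j\Big(\lambda_j^*+\frac{12\tau_0}{s^*}\sqrt{\frac2{I_n}}\;\zeta_j\Big)+o_p(1), \tag{3}$$

*where the random vector $\zeta=\zeta(n)$ converges in distribution to $\mathcal N(0,\mathbf I_d)$.*

Appendix B contains the proof. Every sequence with $\gamma>0$ has a subsequence that meets the growth conditions of (a) or of (b).

*Remark 1.* For $k=1$, both $\Sigma_\vartheta=\operatorname{diag}(s,s\lambda_1,\dots,s\lambda_d)$ and $N$ are diagonal. Hence (1) is minimized at $(s^*,\lambda^*)$ for every $w$. If this point is interior to the box, then throughout $\gamma_2<\gamma<\gamma_c$,

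$$\hat s\to\int_\Omega\eta^2,\qquad \hat l_j^{\,2}\to\frac{\int_\Omega\eta^2}{\int_\Omega(\partial_j\eta)^2}. \tag{4}$$

The fitted $\hat l_j^{-2}$ are thus, up to a common factor, the derivative-based sensitivity measures of Sobol' & Kucherenko (2009).

*Remark 2.* When $\gamma>\gamma_1$, no single expert can detect a slope. The committee still estimates the mean squared slope as long as $I_n\to\infty$. For $\gamma>\gamma_c$ this fails too. By (3), each length-scale then goes to one end of its search interval, with limiting probability $\frac12$ for each end.

We next ask whether training recovers a true $\vartheta_0$. Let $\mathcal E=\{s^-<s^*<s^+\}$. This event has positive probability, which tends to one as the search interval widens to $(0,\infty)$. We say that an estimate $\hat\vartheta_j$ *misses* if

$$\mathbb P\big(\mathcal E,\ |\hat\vartheta_j-\vartheta_{0j}|\le\epsilon_n\big)\to0\quad\text{for every sequence }\epsilon_n\to0 .$$

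This rules out consistency along any subsequence.

**Proposition 2.** *Let the model be well specified.*

*(a) For the random partition with any $\gamma$, and for the disjoint partition with $\gamma=0$, we have $r\to\infty$, $\hat\tau\to\tau_0$ and*

$$\hat s-s_0=O_p(r^{-d/2}),\qquad \hat\lambda-\lambda_0=O_p(r^{-d/2-1}).$$

*(b) For the disjoint partition with $\gamma>0$, each of $\hat s,\hat\lambda_1,\dots,\hat\lambda_d$ misses.*

Appendix C contains the proof. For the random partition, $r\asymp\log n/\log\log n$ for every $\gamma<1$, and no estimator based on all $n$ observations has better minimax rates. The case $M=1$ is the full likelihood. There, consistency and optimal rates for a common length-scale are due to Qaqish et al. (2026). Part (a) shows that the optimal rates survive factorization over dependent experts.

## 3. Training with a communication expert

### 3.1. GRBCM

The GRBCM objective adds one factor that is consistent on its own to $M$ factors that are jointly inconsistent. One might expect the single factor to matter less as $M$ grows. In low dimensions, however, it decides the length-scales once $M$ is large enough.

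**Proposition 3.** *Consider the GRBCM partition. If $\eta$ is regular, then $\hat\tau\to\tau_0$, and for $0<\gamma<\gamma_c$ Proposition 1 holds unchanged. If the model is well specified, the following hold.*

*(a) If $\gamma=0$, then $\hat\vartheta\to\vartheta_0$.*

*(b) If $0<\gamma<\gamma_c$, then each of $\hat s,\hat\lambda_1,\dots,\hat\lambda_d$ misses.*

*(c) If $\liminf M/n^{\gamma_c}>0$, then on $\mathcal E$ we have $\hat s\to s^*$, which almost surely differs from $s_0$, while*

$$\hat\lambda-\lambda_0=O_p\Big(\frac{\log\log n}{\log n}\Big).$$

*In particular, for $M\asymp n^\gamma$ the length-scales are consistent on $\mathcal E$ if and only if $\gamma=0$ or $\gamma\ge2d/(d+4)$.*

Appendix D contains the proof. The threshold $\gamma_c$ equals $\frac25,\frac23,\frac67$ for $d=1,2,3$. It is at least $1$ for $d\ge4$, so case (c) cannot occur there. Table 1 collects the limits.

**Table 1.** Limits in the well-specified model when $(s^*,\lambda^*)$ is interior to the box.

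| Range of $\gamma$ | $\hat s$ | $\hat\lambda$, disjoint | $\hat\lambda$, GRBCM |
|---|---|---|---|
| $\gamma=0$ | $s_0$ | $\lambda_0$ | $\lambda_0$ |
| $\gamma_{k+1}<\gamma<\gamma_k$, $k\ge2$ | minimizer of (2) | minimizer of (2) | minimizer of (2) |
| $\gamma_2<\gamma<\gamma_c$ | $s^*$ | $\lambda^*$ | $\lambda^*$ |
| $\gamma>\gamma_c$ | $s^*$ | random corner of the box | $\lambda_0$ |

*Remark 3.* In case (c) the local experts force a wrong amplitude, but their total preference among length-scales is only $O_p(1)$. With $r=r(m,1)$, the wrong amplitude costs the communication expert $O_p(r^d)$. A wrong length-scale costs it at least a constant times $r^{d+1}$. The length-scales therefore do not move to compensate for the amplitude.

### 3.2. Complexity

The communication subset alone is a random partition with one block, and $r(m,1)\asymp\log n/\log\log n$. By Proposition 2(a), training on this subset only estimates $s$ and $\lambda$ at the optimal full-data rates. It also reduces the cost of one evaluation from $\mathcal O(Mm^3)$ to $\mathcal O(m^3)$. When the kernel parameters are the object of interest, this justifies the subset-of-data training studied empirically by Chalupka et al. (2013).

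## 4. Examples

### 4.1. A sinusoid

Let $d=1$ and $\eta(x)=\cos\omega x$, where $\omega$ is a positive multiple of $2\pi$. Put $t=\omega^2l^2$ and $P_k(t)=\sum_{q\le k}\mathrm{He}_q(\sqrt t)^2/q!$, where $\mathrm{He}_q$ are the probabilists' Hermite polynomials. Minimizing (2) over $s$ gives $s=P_k(t)/(2k+2)$ and leaves $P_k(t)t^{-k/2}$ to be minimized. For a sufficiently wide box, the disjoint and GRBCM partitions have the following limits.

| Range of $\gamma$ | $k$ | $P_k(t)$ | $\lim\omega\hat l$ | $\lim\hat s$ |
|---|---|---|---|---|
| $(1/5,\,2/5)$ | 1 | $1+t$ | $1$ | $1/2$ |
| $(1/7,\,1/5)$ | 2 | $(t^2+3)/2$ | $3^{1/4}$ | $1/2$ |
| $(1/9,\,1/7)$ | 3 | $(t^3-3t^2+9t+9)/6$ | $3^{1/2}$ | $3/4$ |

Even with unlimited data, the length-scale reported for this function depends on how many experts were used.

### 4.2. A linear function

Let $\eta(x)=a_0+\sum_ja_j(x_j-\frac12)$. Under the conditions of Remark 1,

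$$\hat l_j^{-2}\to\frac{a_j^2}{a_0^2+\frac1{12}\sum_{i=1}^da_i^2}.$$

Full-GP length-scales have been observed to favour nonlinear inputs over equally relevant linear ones (Paananen et al., 2019). In the regime (4), inputs are ranked by mean squared slope alone.

## 5. Conclusions

With polynomially many local experts, factorized training fits spatial averages of finitely many derivatives, and so does not recover the kernel that generated the target. The communication subset of GRBCM repairs the length-scales exactly when the local experts are too small to detect slopes collectively.

These results concern training, and inconsistent hyperparameters need not give inconsistent predictions. Unequal cells, subsets of bounded size and kernels of finite smoothness are not covered.

## A. Bounds for one block

The positive constants $c,C$ may change from line to line. They depend only on $d$, $\tau_0$, the parameter box and, when it is fixed, $\eta$. The bounds in this appendix hold on any compact box, so we may enlarge $\Theta$ when applying them. Since $r\le r(m,1)\sim\log m/\log\log m$, we have $C^r=m^{o(1)}$.

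**Regularity of paths.** For $f\sim\mathcal{GP}(0,\kappa_\vartheta)$,

$$\mathbb E(\partial^\alpha f(x))^2=s\lambda^\alpha\prod_j(2\alpha_j-1)!!\le s(2\lambda)^\alpha\alpha!.$$

Sobolev's inequality gives $\mathbb E\sup_\Omega|\partial^\alpha f|^2\le C^{|\alpha|+1}\alpha!$. By Borel–Cantelli, $f$ is almost surely regular. Hence $O_p$ and $o_p$ statements for regular $\eta$ transfer to the well-specified model by conditioning on $\eta$.

**Features.** We use the standard expansion (Steinwart et al., 2006)

$$\kappa_\vartheta(v-v')=\sum_\alpha\phi_\alpha(v)\phi_\alpha(v'),\qquad \phi_\alpha(v)=\sqrt{s\lambda^\alpha/\alpha!}\;v^\alpha e^{-\sum_j\lambda_jv_j^2/2}, \tag{5}$$

with $v=x-\bar x$. Bold symbols $\boldsymbol\phi_\alpha,\boldsymbol\eta,\boldsymbol\varepsilon$ denote vectors of values in the block. Because $mh^{2r+2}<(r+1)!$,

$$\sum_{|\alpha|=q}|\boldsymbol\phi_\alpha|^2\le \frac{C^{q+1}mh^{2q}}{q!}\le\frac{C^{q+1}}{(q-r-1)!}\qquad(q>r). \tag{6}$$

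Also $\boldsymbol\phi_\alpha^{\mathsf T}\mathbf C_\theta^{-1}\boldsymbol\phi_\alpha\le\min(1,|\boldsymbol\phi_\alpha|^2/\tau)$. Using the first bound for $|\alpha|<2r+2$ and (6) for the other terms, we get

$$\sum_\alpha(1+|\alpha|)^p\,\boldsymbol\phi_\alpha^{\mathsf T}\mathbf C_\theta^{-1}\boldsymbol\phi_\alpha\le C(r+1)^{d+p},\qquad p=0,2. \tag{7}$$

**Monotonicity.** The spectral density of $\kappa_\vartheta$ is proportional to $a\exp(-\sum_j\omega_j^2/2\lambda_j)$, where $a=s\prod_j\lambda_j^{-1/2}$. Thus $\mathbf K_\vartheta$ increases in the positive semidefinite order with each of the coordinates $(a,\lambda_1,\dots,\lambda_d)$.

**Separating the noise.** Put $\mathbf Q=\mathbf K_{(s/\tau,\lambda)}$. Then

$$\ell(\theta)=m\log\tau+|\boldsymbol\varepsilon|^2/\tau+D+R/\tau, \tag{8}$$

where $D=\log\det(\mathbf I+\mathbf Q)\geq 0$ and $R=\mathbf y^{\mathsf T}(\mathbf I+\mathbf Q)^{-1}\mathbf y-|\boldsymbol\varepsilon|^2$.

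Write $\ell^\circ(\vartheta)=\ell(\vartheta,\tau_0)$. To each $\theta$ associate $\vartheta^\circ=(s\tau_0/\tau,\lambda)$. The parameters $\theta$ and $(\vartheta^\circ,\tau_0)$ have the same $D$ and $R$.

**Lemma 4.** *If $\eta$ is regular, then $\mathbb E\sup_\Theta(D+|R|)\le m^{o(1)}$, uniformly in the position and width of the block. For all three partitions, $\hat\tau-\tau_0=O_p(m^{-1/3})$.*

*Proof.* Both $D$ and $R$ are monotone in $\mathbf Q$, which lies between two SE kernel matrices with fixed parameters. It therefore suffices to treat one fixed parameter. Let $\phi_\alpha$ be the features of the corresponding $\mathbf Q$.

By (7), $e:=\operatorname{tr}\{\mathbf Q(\mathbf I+\mathbf Q)^{-1}\}\le C(r+1)^d$. Apply $\log(1+x)\le\frac{x}{1+x}\{1+\log(1+x)\}$ to the eigenvalues of $\mathbf Q$, which are at most $Cm$. This gives $D\le Ce\log m$.

The Taylor coefficients of $\eta(\bar x+v)$ and of $e^{\sum_j\lambda_jv_j^2/2}$ are bounded by $C^{|\alpha|+1}/\sqrt{\alpha!}$. By the binomial theorem, so are those of their product. Hence $\eta=\sum z_\alpha\phi_\alpha$ with $|z_\alpha|\le C^{|\alpha|+1}$. The variational formula for ridge regression and (6) give

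$$b:=\boldsymbol\eta^{\mathsf T}(\mathbf I+\mathbf Q)^{-1}\boldsymbol\eta\le\sum_{|\alpha|\le r}z_\alpha^2+\Big|\sum_{|\alpha|>r}z_\alpha\boldsymbol\phi_\alpha\Big|^2\le C^{r+1}.$$

Expanding $\mathbf y=\boldsymbol\eta+\boldsymbol\varepsilon$ yields $\mathbb E|R|\le b+2\sqrt{\tau_0b}+\tau_0e$. This proves the first claim.

Let $\check\tau=\tau_0+O_p(n^{-1/2})$ be the mean of all squared noise values. Comparing the objective at $\hat\theta$ and at $(\hat\vartheta,\check\tau)$ through (8) gives

$$cn(\hat\tau-\check\tau)^2\le\sum_i\sup_\Theta(D_i+|R_i|)=O_p(Mm^{o(1)}).\qquad\square$$

The next lemma uses the local coordinates

$$t(\vartheta)=r^{d/2}\Big(\log\frac s{s_0},\ r\log\frac{\lambda_1}{\lambda_{01}},\ \dots,\ r\log\frac{\lambda_d}{\lambda_{0d}}\Big).$$

Let $W(T)$ be the infimum of $\ell^\circ(\vartheta)-\ell^\circ(\vartheta_0)$ over the points of the box with $|t(\vartheta)|\ge T$. Put $\psi(T)=\min(T^2,r^{d/2}T)$.

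**Lemma 5.** *Let the model be well specified and $r\to\infty$. There is an event $\mathcal G$, determined by the inputs, with $\mathbb P(\mathcal G)\to1$ and $\mathbb E[e^{-W(0)/4}1_{\mathcal G^c}]\to0$. For large $r$ and all $T\ge0$, it satisfies*

$$\mathbb E[e^{-W(T)/4}1_{\mathcal G}]\le Ce^{-c\psi(T)}.$$

*Proof.* We bound a Hellinger affinity and then make the bound uniform, following the method of Ibragimov & Has'minskii (1981).

*Step 1: estimating Taylor coefficients.* Let $\mathbf V$ hold the values of the monomials $u^\alpha$, $|\alpha|\le r$, at the inputs. Put $\hat G=\mathbf V^{\mathsf T}\mathbf V/m$ and $\mathcal G=\{\hat G\succeq G_r/2\}$. The coefficients of Legendre polynomials grow at most exponentially in the degree, so $G_r\succeq c^r\mathbf I$. Since $\mathbb E\|\hat G-G_r\|_F^2\le(r+1)^{2d}/m$, we get $\mathbb P(\mathcal G^c)\le C^r/m$.

Condition on inputs in $\mathcal G$, and let the data follow $(\vartheta,\tau_0)$ for any $\vartheta$ in the box. Put $b_\alpha=h^{|\alpha|}\partial^\alpha\eta(\bar x)/\alpha!$, and let $\hat b$ be the least squares coefficients of $\mathbf y$ on $\mathbf V$. At each input, the Taylor remainder has $L^2$ norm at most $\sum_{q>r}C^qh^q/\sqrt{q!}\le C^rh^r/\sqrt{r!}$. The noise contributes at most $C^r/m$ to the mean squared error of $\hat b$, and $1/m\le h^{2r}/r!$. Hence

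$$\mathbb E|\hat b-b|^2\le C^rh^{2r}/r!. \tag{9}$$

*Step 2: the affinity.* Let $q=\lfloor r/(4d)\rfloor$ and $\beta\in\{q,2q\}^d$. Restrict $b$ and $\hat b$ to the indices $\alpha\le\beta$. There are $\nu\asymp r^d$ such indices, each with $|\alpha|\le r/2$.

By (5), the restricted $b$ is the image of independent Gaussians with variances $s\lambda^\alpha h^{2|\alpha|}/\alpha!$ under a unit triangular map. This map multiplies power series by $e^{-h^2\sum_j\lambda_ju_j^2/2}$ and truncates. By Young's inequality, its inverse has norm at most $e^{\sum_j\lambda_j/2}$. Thus

$$\det\operatorname{Cov}b=\prod_{\alpha\le\beta}\frac{s\lambda^\alpha h^{2|\alpha|}}{\alpha!},\qquad \operatorname{Cov}b\succeq\frac{c^rh^r}{\lfloor r/2\rfloor!}\,\mathbf I .$$

By (9) and the triangle inequality in $L^2$, $\operatorname{Cov}\hat b$ lies between $(1\pm\epsilon)^2\operatorname{Cov}b$, where $\epsilon^2=C^r\lfloor r/2\rfloor!/r!$. In particular $\epsilon=O(r^{-d})$.

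Let $e^{x_1},\dots,e^{x_\nu}$ be the eigenvalues of $\operatorname{Cov}_\vartheta\hat b$ relative to $\operatorname{Cov}_{\vartheta_0}\hat b$. The average of the $x_i$ is $\mu_\beta+O(r^{-d})$, where

$$\mu_\beta=\log(s/s_0)+\tfrac12\sum_j\beta_j\log(\lambda_j/\lambda_{0j}).$$

Both $\log(s/s_0)$ and $q\log(\lambda_j/\lambda_{0j})$ are fixed linear combinations of the $\mu_\beta$. So we can choose $\beta$ with $|\mu_\beta|\ge cr^{-d/2}|t|$.

The affinity between the two laws of $\hat b$ is $\prod_i\cosh(x_i/2)^{-1/2}$. It bounds from above the affinity $\rho(t)$ between the two laws of $\mathbf y$. The function $\log\cosh x$ is convex, 1-Lipschitz and at least $c\min(x^2,|x|)$. Jensen's inequality therefore gives

$$\rho(t)\le Ce^{-c\psi(|t|)}. \tag{10}$$

*Step 3: uniformity.* Condition on arbitrary inputs. Let $Z(t)=e^{-\{\ell^\circ(\vartheta)-\ell^\circ(\vartheta_0)\}/2}$ be the likelihood ratio. If a dot denotes a derivative in $\vartheta$, then

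$$\|\mathbf C^{-1/2}\dot{\mathbf C}\mathbf C^{-1/2}\|_F^2\le4\sum_\alpha\dot{\boldsymbol\phi}_\alpha^{\mathsf T}\mathbf C^{-1}\dot{\boldsymbol\phi}_\alpha ,$$

because $\sum_\alpha\boldsymbol\phi_\alpha\boldsymbol\phi_\alpha^{\mathsf T}\preceq\mathbf C$. Moreover,

$$s\,\partial_s\phi_\alpha=\tfrac12\phi_\alpha,\qquad \lambda_j\partial_{\lambda_j}\phi_\alpha=\tfrac12\alpha_j\phi_\alpha-\tfrac12\sqrt{(\alpha_j+1)(\alpha_j+2)}\,\phi_{\alpha+2e_j}.$$

By (7), the Fisher information for $t$ is bounded. Under $\vartheta$ the score is a centred Gaussian quadratic form, so each of its moments is bounded too. That is, $\mathbb E_{\vartheta_0}[Z|\nabla\log Z|^p]\le C_p$.

Take $p=d+2$. On a unit cube $U\subset\mathbb R^{d+1}$, Sobolev's inequality for $Z^{1/(2p)}$ gives

$$\sup_UZ^{1/2}\le C\int_UZ^{1/2}(1+|\nabla\log Z|^p)\,dt .$$

By Hölder's inequality, the integrand has mean at most

$$(\mathbb EZ^{1/3})^{3/4}\big(\mathbb E[Z(1+|\nabla\log Z|^p)^4]\big)^{1/4}\le C\rho(t)^{1/2}.$$

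On $\mathcal G$, sum over the lattice cubes that meet the part of the box where $|t|\ge T$, and use (10). On $\mathcal G^c$, use $\rho\le1$. There are at most $r^C$ cubes, and $r^CC^r/m\to0$. $\square$

## B. Proof of Proposition 1

Let $L=\sum_{i=1}^M\ell_i$ be the sum over the local blocks. Lemma 4 gives $\hat\tau\to\tau_0$.

### B.1. Part (a)

Define $\mathbf V$ and $\hat G$ as above, now with degree $k$. By Hoeffding's inequality, $\max_i\|\hat G_i-G_k\|\le m^{-1/3}$ with probability tending to one. Condition on such inputs. The error terms below are uniform over blocks.

Let $H=\operatorname{diag}(h^{|\alpha|})$ and $\mathbf P=H^{-1}\hat G^{-1}\mathbf V^{\mathsf T}/m$. Let the rows of $\mathbf O$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf V$. Stack $\mathbf P$ and $\mathbf O$ into a square matrix $\mathbf T$, which does not depend on $\theta$. Then

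$$\mathbf T\mathbf T^{\mathsf T}=\operatorname{diag}(N_i,\mathbf I),\qquad N_i=(mH\hat G_iH)^{-1}\to N .$$

In particular, $\mathbf T$ has bounded norm. Taylor's theorem gives

$$\mathbf T\boldsymbol\eta=(J\eta(\bar x_i),0)+O(\sqrt m\,h^{k+1})=(J\eta(\bar x_i),0)+o(1)$$

in Euclidean norm. The same holds in mean square for an SE process in place of $\eta$. For fixed $\vartheta'=(s/\tau,\lambda)$, it follows that

$$\mathbf T(\mathbf I+\mathbf Q)\mathbf T^{\mathsf T}=\operatorname{diag}(\Sigma_{\vartheta'}+N,\ \mathbf I)+o(1)$$

in nuclear norm. Since $\Sigma_{\vartheta'}\succ0$, the log-determinants of the two matrices differ by $o(1)$, and their inverses differ by $o(1)$ in nuclear norm. The second moment matrix of $\mathbf T\mathbf y$ has bounded operator norm. Therefore

$$D_i+\log\det N_i=\log\det(\Sigma_{\vartheta'}+N)+o(1),$$

$$\mathbf y^{\mathsf T}(\mathbf I+\mathbf Q)^{-1}\mathbf y-|\mathbf O\mathbf y|^2=(\mathbf P\mathbf y)^{\mathsf T}(\Sigma_{\vartheta'}+N)^{-1}\mathbf P\mathbf y+o_{L^1}(1).$$

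The vectors $\mathbf P_i\mathbf y_i$ are independent Gaussians with means $J\eta(\bar x_i)+o(1)$ and covariances $\tau_0N_i$. The average of their outer products thus tends to $S+\tau_0N$.

Hence the block averages of both left-hand sides converge in probability for each $\vartheta'$. They are monotone in the coordinates of Appendix A, and their limits are continuous. Bracketing with a finite grid makes the convergence uniform on compact sets. Since $\Sigma_{\vartheta'}=\Sigma_\vartheta/\tau$, we obtain, uniformly on $\Theta$,

$$\frac{L(\theta)}M=a_n(\tau)+\log\det(\Sigma_\vartheta+\tau N)+\operatorname{tr}\{(\Sigma_\vartheta+\tau N)^{-1}(S+\tau_0N)\}+o_p(1), \tag{11}$$

where $a_n$ does not depend on $\vartheta$. Now $\hat\vartheta$ minimizes $L(\cdot,\hat\tau)$ and $\hat\tau\to\tau_0$. So $\Psi_{k,w}(\hat\vartheta)\le\min\Psi_{k,w}+o_p(1)$, and compactness proves (a).

### B.2. Part (b)

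Put $\delta=mh^2\to0$, so that $I_n=M\delta^2$. Let $\ell^0(s,\tau)$ be the loss for the covariance $s\mathbf 1\mathbf 1^{\mathsf T}+\tau\mathbf I$, and put $g=\ell-\ell^0$.

For a random smooth function $F$ on $\Theta$, define

$$\|F\|_*^2=\sum_{|\beta|\le d+2}\int_\Theta\mathbb E(\partial_\theta^\beta F)^2d\theta .$$

Sobolev's inequality gives $\mathbb E\sup_\Theta F^2\le C\|F\|_*^2$. For independent $F_i$ we also have $\|\sum_i(F_i-\mathbb EF_i)\|_*^2\le\sum_i\|F_i\|_*^2$.

*Step 1: expansion.* Let $\Pi=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/m$. Let $\mathbf p_j$ be the centred vector of the $j$th coordinates of the points $u$, and let $\mathbf q_j$ be its entrywise square. Expanding the exponential gives $\mathbf K_\vartheta=s\mathbf 1\mathbf 1^{\mathsf T}+\Gamma+\Gamma'$, where

$$\Gamma=sh^2\sum_j\lambda_j\big\{\mathbf p_j\mathbf p_j^{\mathsf T}-\tfrac12(\mathbf q_j\mathbf 1^{\mathsf T}+\mathbf 1\mathbf q_j^{\mathsf T})\big\}$$

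has nuclear norm $O(\delta)$. The remainder $\Gamma'$ is a series of outer products of monomial vectors, whose coefficients have absolute sum $O(h^4)$. Its nuclear norm is therefore $O(mh^4)=o(\delta^2)$.

Put

$$\mathbf A=(s\mathbf 1\mathbf 1^{\mathsf T}+\tau\mathbf I)^{-1}=\frac\Pi\tau+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{m(\tau+ms)},\qquad \mathbf z=\mathbf A\mathbf y .$$

Given the inputs, $\mathbf z$ is Gaussian with bounded covariance, and its mean has norm $O(\sqrt\delta+m^{-1/2})=o(1)$. So the $L^2$ norm of a quadratic form in $\mathbf z$ is at most $C$ times the nuclear norm of its matrix. All these bounds also hold for $\theta$-derivatives.

Expanding the log-determinant and the inverse gives $g=g_1+g_2+g_3$, with

$$g_1=\operatorname{tr}(\mathbf A\Gamma)-\mathbf z^{\mathsf T}\Gamma\mathbf z,\qquad g_2=-\tfrac12\operatorname{tr}\{(\mathbf A\Gamma)^2\}+\mathbf z^{\mathsf T}\Gamma\mathbf A\Gamma\mathbf z ,$$

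$\|g_2\|_*=O(\delta^2)$ and $\|g_3\|_*=o(\delta^2)$. Let $\bar y$ be the block mean. Direct calculation gives $g_1=sh^2\sum_j\lambda_j(X_j+Y_j+Y_j')$, where

$$X_j=\frac{|\mathbf p_j|^2}\tau-\frac{(\mathbf p_j^{\mathsf T}\mathbf y)^2}{\tau^2},\quad Y_j=\frac{m|\mathbf p_j|^2}{(\tau+ms)^2}\Big(\bar y^2-s-\frac\tau m\Big),\quad Y_j'=\frac{m\,\bar y\;\mathbf q_j^{\mathsf T}\Pi\mathbf y}{\tau(\tau+ms)} .$$

*Step 2: means.* We have $\mathbb E|\mathbf p_j|^2=(m-1)/12$. The bounded variables $\mathbf p_j^{\mathsf T}\mathbf p_l/m$ tend in probability to $1_{\{j=l\}}/12$.

Expand $\eta$ at $\bar x$. The terms of $Y_j$ and $Y_j'$ that are linear in $h$ have mean zero, by the symmetry $u\mapsto-u$. Also $\bar\varepsilon$ is independent of $\Pi\boldsymbol\varepsilon$. Hence

$$\mathbb EX_j=\frac{(m-1)(\tau-\tau_0)}{12\tau^2}-\frac{m^2h^2}{144\tau^2}\{(\partial_j\eta(\bar x))^2+o(1)\},$$

$$\mathbb EY_j=\frac{m(m-1)}{12(\tau+ms)^2}\Big\{\eta(\bar x)^2-s+\frac{\tau_0-\tau}m\Big\}+O(h^2),\qquad \mathbb EY_j'=O(mh^2).$$

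Since $\mathbf A=\Pi/\tau+O(1/m)$ in operator norm and $\Pi\Gamma\Pi=sh^2\sum_j\lambda_j\mathbf p_j\mathbf p_j^{\mathsf T}$,

$$\mathbb Eg_2=\Big(\frac{\tau_0}\tau-\frac12\Big)\frac{\delta^2}{144\tau^2}\sum_j(s\lambda_j)^2+o(\delta^2).$$

The midpoint rule gives $M^{-1}\sum_i\eta(\bar x_i)^2=s^*+O(h^2)$. Write $v_j=s\lambda_j/(12\tau_0)$ and $v_j^*=s^*\lambda_j^*/(12\tau_0)$, and let $g^{(i)}$ be the function $g$ of block $i$. Summing over blocks,

$$\sum_i\mathbb Eg^{(i)}=\frac{I_n}2\sum_j(v_j^2-2v_jv_j^*)+O\big(M\delta|\tau-\tau_0|+Mh^2|s-s^*|\big)+o(I_n). \tag{12}$$

*Step 3: fluctuations.* The variable $\chi_j=\mathbf p_j^{\mathsf T}\boldsymbol\varepsilon/(\sqrt{\tau_0}\,|\mathbf p_j|)$ is standard normal, and $\operatorname{Cov}(\chi_j^2,\chi_l^2)\to0$ for $j\ne l$. By the central limit theorem, the variables $\zeta_j=(2M)^{-1/2}\sum_i(\chi_{ij}^2-1)$ are asymptotically independent standard normals.

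Because $\mathbf p_j^{\mathsf T}\boldsymbol\eta=O(mh)=o(\sqrt m)$,

$$\Big\|X_j-\frac m{12}\Big(\frac1\tau-\frac{\tau_0\chi_j^2}{\tau^2}\Big)\Big\|_*=o(m).$$

Also $\|Y_j\|_*=O(1)$ and $\|Y_j'\|_*=O(\sqrt m)$. The blocks are independent, so uniformly on $\Theta$,

$$\sum_i(g^{(i)}-\mathbb Eg^{(i)})=-\frac{\tau_0^2}{\tau^2}\sqrt{2I_n}\sum_jv_j\zeta_j+o_p(\sqrt{I_n}). \tag{13}$$

*Step 4: minimization.* Up to a constant, $L^0=\sum_i\ell_i^0$ equals

$$M(m-1)\log\tau+\frac{\sum_i|\Pi\mathbf y_i|^2}\tau+M\log\Big(s+\frac\tau m\Big)+\frac{\sum_i\bar y_i^2}{s+\tau/m}.$$

It is minimized at $\tilde\tau=\sum_i|\Pi\mathbf y_i|^2/\{M(m-1)\}$ and $\tilde s=M^{-1}\sum_i\bar y_i^2-\tilde\tau/m$. These differ from $\tau_0$ and $s^*$ by $O_p(h^2+n^{-1/2})$. With probability tending to one, they lie in the search intervals, and on $\Theta$

$$\Delta(s,\tau):=L^0(s,\tau)-L^0(\tilde s,\tilde\tau)\ge c\{n(\tau-\tilde\tau)^2+M(s-\tilde s)^2\}.$$

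Put $\bar I_n=I_n+\sqrt{I_n}$. We have $M\delta(h^2+n^{-1/2})=I_n/m+\sqrt{I_n/m}=o(\bar I_n)$. So the $O(\cdot)$ term in (12) is bounded in absolute value by

$$C\sqrt{\Delta I_n/m}+o_p(\bar I_n)\le\Delta/2+o_p(\bar I_n).$$

Define

$$F(\theta)=\sum_j\Big\{\frac{I_n}2(v_j^2-2v_jv_j^*)-\frac{\tau_0^2}{\tau^2}\sqrt{2I_n}\,v_j\zeta_j\Big\}.$$

By (12) and (13), uniformly over $\theta\in\Theta$ and over $\tilde\theta=(\tilde s,\lambda',\tilde\tau)\in\Theta$,

$$L(\theta)-L(\tilde\theta)\ge\tfrac12\Delta(s,\tau)+F(\theta)-F(\tilde\theta)-o_p(\bar I_n). \tag{14}$$

At $\theta=\hat\theta$ the left side is nonpositive. Since $\sup|F|=O_p(\bar I_n)=o_p(M)$, we get $\hat s\to s^*$.

The Lipschitz constant of $F$ is $O_p(\bar I_n)$. Therefore $\hat\lambda$ minimizes $F(s^*,\cdot,\tau_0)$ up to $o_p(\bar I_n)$. This function is a sum of parabolas in the $v_j$, with curvature $I_n$ and vertices $v_j^*+\sqrt{2/I_n}\,\zeta_j$. By passing to subsequences, it suffices to treat two cases.

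- If $I_n$ is bounded away from zero, then $\bar I_n\asymp I_n$, and strong convexity gives (3).
- If $I_n\to0$, the $j$th parabola has slope $-\sqrt{2I_n}\{\zeta_j+o(1)\}$ on the whole interval, and $1/\zeta_j=O_p(1)$. So $\hat\lambda_j$ approaches the endpoint selected by the sign of $\zeta_j$, which is again (3). $\square$

## C. Proof of Proposition 2

### C.1. Part (a)

In both cases $mh^{2q}\to\infty$ for every $q$, so $r\to\infty$. Lemma 4 gives $\hat\tau\to\tau_0$.

The point $(s_0\hat\tau/\tau_0,\lambda_0,\hat\tau)$ lies in $\Theta$ with probability tending to one. Compare it with $\hat\theta$ through (8). The pure noise terms cancel. By Lemma 4, replacing $R_i/\hat\tau$ with $R_i/\tau_0$ changes the block average by $o_p(1)$. Hence

$$\frac1M\sum_i\{\ell_i^\circ(\hat\vartheta^\circ)-\ell_i^\circ(\vartheta_0)\}\le o_p(1).$$

Suppose that the left side is at most $1$ and that $|t(\hat\vartheta^\circ)|\ge T$. Then Jensen's inequality gives $M^{-1}\sum_ie^{-W_i(T)/4}\ge e^{-1/4}$. By Markov's inequality and Lemma 5, this has probability at most $Ce^{-c\psi(T)}+o(1)$. This step needs no independence between blocks.

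Thus $t(\hat\vartheta^\circ)=O_p(1)$. Since $\hat\vartheta-\hat\vartheta^\circ=O_p(m^{-1/3})$, the rates follow.

For the optimality stated after Proposition 2, apply Step 3 of Lemma 5 to a single block of width $1$ and size $n$. The Fisher information for $t$ is bounded, so the Hellinger distance between the laws at $0$ and at $t$ is at most $C|t|$. Le Cam's two-point argument gives matching lower bounds.

### C.2. Part (b)

It suffices to argue along subsequences on which $I_n$ and every $mh^{2q}$ converge in $[0,\infty]$. Conditionally on $\eta\in\mathcal E$, one of the two parts of Proposition 1 then applies.

Write $\eta=\sum_\alpha\xi_\alpha\phi_\alpha$, using (5) at the centre of $\Omega$ with parameter $\vartheta_0$ and independent standard normals $\xi_\alpha$. The series converges almost surely in every $C^k(\Omega)$, and the span of the $\phi_\alpha$ is dense there.

*The case of Proposition 1(b).* Consider $s^*-s_0$ and $\int(\partial_j\eta)^2-\lambda_{0j}s^*$. Along a suitable direction in that span, each is a quadratic polynomial with a fixed nonzero leading coefficient. So both are almost surely nonzero. Hence $\hat s$ misses, and so does $\hat\lambda_j$ if $I_n\to\infty$. If $I_n$ has a finite limit, the conditional limit law in (3) has no atom in the interior of the interval. Then $\hat\lambda_j$ misses as well.

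*The case of Proposition 1(a).* Write $\Psi=\Psi_{k,w}$. Its set of minimizers is compact. It is therefore enough to show that, almost surely, no minimizer has $j$th coordinate $\vartheta_{0j}$. We do this in three steps.

First, $\eta$ almost surely solves no nontrivial homogeneous linear differential equation with constant coefficients and order at most $2k$. Such an equation would make $(\partial^{\alpha+\beta}\eta(\bar x))_{|\alpha|,|\beta|\le2k}$ singular at the centre $\bar x$. The determinant of this matrix is a polynomial in the derivatives of order at most $4k$, which form a nondegenerate Gaussian vector by (5). The polynomial is not identically zero, because it is positive at the moments of Lebesgue measure on $\Omega$.

Second, for such $\eta$ and every $\vartheta$, the differentials with respect to $\eta$ of the $d+1$ partial derivatives of $\Psi$ are linearly independent. To see this, take a direction in $\vartheta$, and let $\dot\Sigma$ be the derivative of $\Sigma_\vartheta$ in that direction. Put $B=\Sigma_\vartheta+\tau_0N$ and $X=B^{-1}\dot\Sigma B^{-1}$. The corresponding differential is

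$$\varphi\mapsto-2\int_\Omega(J\varphi)^{\mathsf T}XJ\eta .$$

Suppose that it vanishes. Testing with compactly supported $\varphi$ gives $\mathcal P\eta=0$, where

$$\mathcal P=\sum_{\alpha,\beta}(-1)^{|\alpha|}\frac{X_{\alpha\beta}}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}.$$

By the first step, $\mathcal P=0$. Then $\operatorname{tr}(X\Sigma_{\vartheta'})=(\mathcal P\kappa_{\vartheta'})(0)=0$ for all $\vartheta'$. Differentiating in $\vartheta'$ gives

$$0=\operatorname{tr}(X\dot\Sigma)=\|B^{-1/2}\dot\Sigma B^{-1/2}\|_F^2 .$$

The diagonal of $\Sigma_\vartheta$ contains $s,s\lambda_1,\dots,s\lambda_d$, so the direction is zero.

Third, suppose that a minimizer has $j$th coordinate $\vartheta_{0j}$. It lies in the relative interior of a face of the box, possibly the box itself. Say this face has $p$ free coordinates; the $j$th is among them. The minimizer then solves $p$ stationarity equations in the other $p-1$ free coordinates. By the second step and density, there are $p$ coefficients $\xi_\alpha$ with respect to which these equations have a nonzero Jacobian.

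There are countably many choices of face and of indices. Fix one choice, and condition on the remaining coefficients. By the implicit function theorem, the possible values of the $p$ chosen coefficients lie in countably many smooth images of open subsets of $\mathbb R^{p-1}$. These form a null set in $\mathbb R^p$. Fubini's theorem completes the proof. $\square$

## D. Proof of Proposition 3

The objective is $L+\ell_c$, where $\ell_c$ is the loss of the communication subset. Lemma 4 gives $\hat\tau\to\tau_0$. It also shows that $\bar\ell_c=D_c+R_c/\tau$ satisfies $\sup_\Theta|\bar\ell_c|=o_p(n^\epsilon)$ for every $\epsilon>0$.

*The case $\gamma=0$.* Repeat Appendix C.1 with $M+1$ blocks. Since $r(m,1)\ge r(m,h)$, the value of $|t(\vartheta)|$ for the communication block is at least its value for a local block. The same bound therefore applies, which proves (a).

*The setting of Proposition 1(a).* At fixed $\tau$, the loss $\ell_c$ varies by $o_p(M)$. So (11) holds for $L+\ell_c$ with a different $a_n$, and the conclusion is unchanged.

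*The setting of Proposition 1(b).* The function $m\log\tau+|\boldsymbol\varepsilon_c|^2/\tau$ is minimized at $|\boldsymbol\varepsilon_c|^2/m=\tilde\tau+O_p(m^{-1/2})$. Its value at $\tilde\tau$ thus exceeds its minimum by $O_p(1)$. Combining this with (14), uniformly over $\tilde\theta=(\tilde s,\lambda',\tilde\tau)$,

$$\tfrac12\Delta(\hat s,\hat\tau)+F(\hat\theta)+\bar\ell_c(\hat\theta)\le F(\tilde\theta)+\bar\ell_c(\tilde\theta)+o_p(\bar I_n)+O_p(1). \tag{15}$$

Hence $\Delta(\hat s,\hat\tau)=o_p(M)$, and $\hat s\to s^*$.

If $\gamma<\gamma_c$, then $I_n$ grows like a positive power of $n$. The new terms in (15) are then $o_p(\bar I_n)$, and (3) follows as before. So Proposition 1 holds for $0<\gamma<\gamma_c$, and Appendix C.2 gives (b).

*Part (c).* Here $I_n=O(1)$, so $mh^2=\sqrt{I_n/M}\to0$ and (15) applies on $\mathcal E$. It gives $\hat s\to s^*$, and $s^*\ne s_0$ almost surely by Appendix C.2.

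Take $\lambda'=\lambda_0$ in (15). Since $\sup|F|=O_p(1)$, we get $\bar\ell_c(\hat\theta)\le\bar\ell_c(\tilde\theta)+O_p(1)$. By Lemma 4, we may replace the denominators $\hat\tau$ and $\tilde\tau$ of $R_c$ by $\tau_0$ at a cost of $o_p(1)$. With $s_1=s^-/2$ and $s_2=2s^+$, this yields

$$\ell_c^\circ(\hat\vartheta^\circ)-\ell_c^\circ(\vartheta_0)\le\sup_{s_1\le s\le s_2}\{\ell_c^\circ(s,\lambda_0)-\ell_c^\circ(\vartheta_0)\}+O_p(1). \tag{16}$$

Write $\mathbf C_s=\mathbf C_{(s,\lambda_0,\tau_0)}$ and $r=r(m,1)$. By monotonicity in $s$, the supremum is at most the nonnegative variable

$$\log\det\mathbf C_{s_2}-\log\det\mathbf C_{s_0}+\mathbf y^{\mathsf T}(\mathbf C_{s_1}^{-1}-\mathbf C_{s_0}^{-1})\mathbf y .$$

Given the inputs, its mean is at most

$$\operatorname{tr}\{\mathbf C_{s_0}^{-1}(\mathbf C_{s_2}-\mathbf C_{s_0})\}+\operatorname{tr}\{\mathbf C_{s_1}^{-1}(\mathbf C_{s_0}-\mathbf C_{s_1})\}\le Cr^d,$$

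by (7). The left side of (16) is therefore at most $O_p(r^d)$ on $\mathcal E$.

On the other hand, $\psi(ar^{d/2})=ar^d$ for each fixed $a\ge1$. By Lemma 5 and Markov's inequality, $W(ar^{d/2})\ge car^d$ with probability tending to one, where $c$ does not depend on $a$. Taking $a$ large shows that $|t(\hat\vartheta^\circ)|=O_p(r^{d/2})$ on $\mathcal E$. Consequently, on $\mathcal E$,

$$\hat\lambda-\lambda_0=O_p(1/r)=O_p(\log\log n/\log n).\qquad\square$$
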